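# Sound Certificates from Unsound Reachable Sets: Sharp Thresholds for Sampled Linear Relaxations of Random ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

PT-LiRPA runs linear bound propagation with neuron ranges estimated from $n$ random inputs. Its guarantees are derived from the accuracy of these estimates. We ask whether its output can be correct on the whole perturbation region when the estimates are wrong, and we answer this for Gaussian ReLU networks of any fixed depth $L$, width $m$ and input dimension $d$, at small $\ell_\infty$ radii. With high probability every sampled range is too short by a diverging factor. Nevertheless, the certificate computed with CROWN's slopes is sound, and we determine its gap to the true minimum, including the constant. At the scale of the robust radius the gap tends to zero, whereas correct ranges force a gap of order at least $\sqrt m$. Optimizing the slopes can destroy soundness, and the effect is not monotone in $n$: the optimized certificate is sound for small $m\ln n/d$, unsound in an explicit window, and sound again from $6L/\pi$ onward. Finally, the affine bound itself becomes valid on the whole region at the sharp threshold $U\ln n=c_*d$, where $U$ counts the neurons seen to be unstable and $c_*\approx6.72$ does not depend on depth.

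## 1 Introduction

To verify the robustness of a network $f$ around an input $x_0$, one must show that $f$ is positive on the cube $\mathcal C=\{x:\|x-x_0\|_\infty\le\varepsilon\}$. Linear relaxation-based perturbation analysis (LiRPA) starts from an interval for each neuron, called its reachable set. It replaces each ReLU by a line that bounds it on this interval and obtains an affine function $\underline f$. The certificate is the number $\min_{\mathcal C}\underline f$ [2, 3].

Marzari, Cicalese and Farinelli [1] proposed to take the intervals from a uniform sample of $\mathcal C$, possibly widened by an extreme-value margin. Their method, PT-LiRPA, certifies much larger radii in experiments. Its analysis shows that $\underline f(x)\le f(x)$ at every point where all neurons stay inside their intervals.

In high dimension this argument cannot reach the points that matter. For a neuron with dense weights, a sample sees a range of order $\varepsilon\sqrt{\ln n}$, while the vertices of $\mathcal C$ produce a range of order $\varepsilon\sqrt d$. On the other hand, the relaxation leaves some slack at many neurons, and a single input cannot push all neurons far at once. This suggests two questions. (i) *Can the certificate be sound although every reachable set is wrong?* (ii) *Can the inequality $\underline f\le f$ even hold on all of $\mathcal C$?*

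**Our Contributions.** We answer both questions for Gaussian networks of any fixed depth, in the regime of Assumption 2.2. Let
$$\gamma=\lim\sqrt{\frac{6d}{\pi m\ln n}},\qquad \Delta=\frac{L\sqrt{2m}\,\varepsilon^2\ln n}{36\pi}.$$
The following statements hold with probability tending to one.

- Every sampled interval covers a vanishing fraction of the true range (Proposition 3.3).
- With CROWN's slopes,
$$\min_{\mathcal C}f-\min_{\mathcal C}\underline f=\Delta\big(\gamma^2-\sqrt{2\pi}\,\gamma+6+o(1)\big).$$
The quadratic has no real root, so the certificate is sound for every $\gamma$ (Theorem 4.2). For $\varepsilon\asymp d^{-1/2}$ the gap is $o(1)$, while any correct intervals and any slopes give a gap $\Omega(\sqrt m)$ (Corollary 4.4).
- With optimal slopes, as in $\alpha$-CROWN, the gap is $\Delta(Q_L(\gamma)+o(1))$ for an explicit function $Q_L$ that changes sign at least twice. More samples can turn a sound certificate into an unsound one (Theorem 4.2 and Corollary 4.3).
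- CROWN's affine bound holds on all of $\mathcal C$ if $\lim U\ln n/d>c_*$ and fails if $\lim U\ln n/d<c_*$ (Theorem 5.1).

To decide the sign of the gap we need the global minimum of a deep random network to second order. Theorem 4.1 supplies this expansion, which may be useful in its own right.

Section 2 reviews earlier work and fixes the setting. Section 3 describes the network near $x_0$. Sections 4 and 5 answer questions (i) and (ii), and Section 6 discusses the scope of the results.

## 2 Related Work and Preliminaries

### 2.1 Related Work

**Formal Verification.** Salman et al. [4] identified the barrier faced by single-neuron convex relaxations. The looseness of such relaxations for random weights or random inputs is studied in [5, 6, 7], always with correct intervals. SDP-CROWN [8] improves the offset of a linear bound by dualizing an $\ell_2$ constraint shared by the neurons. We use the same Lagrangian device in the proof of Theorem 5.1.

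**Sampling-based Approaches.** The closest work is [1], which builds on Wilks' tolerance limits [9] and de Haan's endpoint estimator [10]. Its authors remark informally that the over-approximation in LiRPA should help to offset sampling error. A similar cancellation motivates the use of unsound bounds in certified training [11, 12]. Liu et al. [13] prove that recovering a reachable set from samples needs exponentially many of them in the worst case. Our positive results are consistent with this, since no reachable set is recovered. We know of no earlier theorem that derives soundness on the whole region for a relaxation built on incorrect intervals.

**Random Networks.** Random ReLU networks are nearly linear around a given input, which explains their adversarial examples [14, 15, 16, 17]. These results concern the linear term, which cancels from the gap studied here. The sign symmetry in Section 3.1 comes from Hanin and Nica [18]; see also [16].

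### 2.2 Notation and Problem Formulation

Write $y_\pm=\max(\pm y,0)$, and $\|\cdot\|$ for the Euclidean or operator norm. The network is
$$z^{(1)}=W^{(1)}x,\qquad z^{(i+1)}=W^{(i+1)}z^{(i)}_+,\qquad f=z^{(L+1)}\in\mathbb R,$$
with $L$ hidden layers of width $m$. The weights are independent. They are $N(0,1/d)$ in the first layer and $N(0,\kappa^2)$ in the others, where $\kappa=\sqrt{2/m}$. The centre $x_0$ is deterministic, and by homogeneity we take $\|x_0\|=\sqrt d$. A single index $j$ runs over all $Lm$ hidden neurons. A superscript $(i)$ selects layer $i$, and $y_T$ is the vector $y$ with the entries outside $T$ set to zero.

The points $x_1,\dots,x_n$ are uniform on $\mathcal C$, independent of each other and of the weights. Let $Y_1\le\dots\le Y_n$ be the values of a neuron at these points. Its *sampled interval* is $[Y_1,Y_n]$. All our results also hold if, following [1], the lower endpoint is moved outward by
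$$\frac{Y_2-Y_1}{|(1-p)^{-\iota}-1|},\qquad \iota=\frac{\ln\nu}{\ln\frac{Y_\nu-Y_3}{Y_3-Y_2}},\quad \nu=\lfloor n^{c}\rfloor,\tag{1}$$
and the upper endpoint is treated in the same way, for fixed $p,c\in(0,1)$.

**Definition 2.1.** The affine bound $\underline f$ is *valid* if $\underline f\le f$ on $\mathcal C$. Its certificate is *sound* if $\min_{\mathcal C}\underline f\le\min_{\mathcal C}f$.

Validity implies soundness. Soundness says that no choice of output bias makes the verifier accept a non-robust instance.

We use three scales:
$$r=\varepsilon\sqrt{\tfrac23\ln n},\qquad \rho=\sqrt{\frac{3d}{\pi\ln n}},\qquad k=mr.$$
We will see that $r$ is the sampled half-range of a neuron, $r\rho=\varepsilon\sqrt{2d/\pi}$ is its true half-range, and $k$ is the order of the number of unstable neurons.

**Assumption 2.2.** The depth $L$ is fixed, $m,n\to\infty$, $m=O(d)$ and $\ln n=o(\sqrt m)$. Moreover $r\to0$, $k\to\infty$ and $\kappa\rho\to\gamma\in[0,\infty)$.

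This assumption is in force throughout. The robust radius has order $d^{-1/2}$, and for $\varepsilon\asymp d^{-1/2}$ the conditions on $r$ and $k$ follow from the others.

For random quantities, $O(\cdot)$ and $o(\cdot)$ are meant in probability, and "w.h.p." means with probability tending to one. All weight matrices have norm $O(1)$. We use the inequalities of Hoeffding, Bernstein, Hanson–Wright and Sudakov–Fernique, and Gaussian concentration, in their textbook forms [19].

### 2.3 LiRPA in Local Coordinates

Let $\beta_j=z_j(x_0)$, $\chi_j=\mathbf 1\{\beta_j>0\}$ and $\varsigma_j=1-2\chi_j$. For $x=x_0+\varepsilon v$ with $v\in[-1,1]^d$, put
$$b_j=\frac{|\beta_j|}{r},\qquad t_j=\frac{\varsigma_j(z_j(x)-\beta_j)}{r},\qquad e_j=(t_j-b_j)_+,\qquad F(v)=\frac{f(x)-f(x_0)}{\kappa r}.$$
Thus $b_j$ is the distance to the kink and $t_j$ is the displacement toward it. Since $(z_j)_+=\chi_jz_j+re_j$, we have exactly
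$$t=Gv+Je,\qquad F(v)=g\cdot v+a\cdot e.\tag{2}$$
Here $g=\varepsilon\nabla f(x_0)/(\kappa r)$. With $D=\operatorname{diag}\chi$ and $\varsigma$ also read as a diagonal matrix,
$$G^{(i)}=\tfrac{\varepsilon}{r}\,\varsigma^{(i)}W^{(i)}D^{(i-1)}\cdots D^{(1)}W^{(1)},\qquad a^{(i)}=\kappa^{-1}\big(W^{(L+1)}D^{(L)}\cdots D^{(i+1)}W^{(i+1)}\big)^{\top}.$$
The block $J^{(i,i')}$ equals $\varsigma^{(i)}W^{(i)}D^{(i-1)}\cdots D^{(i'+1)}W^{(i'+1)}$ for $i>i'$ and vanishes otherwise.

Let $[l_j,u_j]$ be the interval assigned to neuron $j$, in the coordinate $t_j$. The neuron is *unstable* if $l_j<b_j<u_j$, and $U$ is the number of unstable neurons. On its interval,
$$\alpha_j(t_j-b_j)\le e_j\le\delta_j(t_j-b_j)+h_j.$$
For an unstable neuron, $\delta_j=(u_j-b_j)/(u_j-l_j)$, $h_j=\delta_j(b_j-l_j)$, and the slope $\alpha_j\in[0,1]$ is free. For any other neuron, $h_j=0$ and $\alpha_j=\delta_j=\mathbf 1\{u_j>b_j\}$.

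The backward pass replaces $e_j$ by its lower or upper line according to the sign of its current coefficient $\hat a_j$, and then expands $t_j$ by (2). It therefore solves the triangular system
$$\hat a=a+J^\top\theta,\qquad\theta_j=\alpha_j(\hat a_j)_+-\delta_j(\hat a_j)_-.$$
It returns $\underline f(x)=f(x_0)+\kappa r\,\ell(v)$, where
$$\ell(v)=g\cdot v+\theta\cdot(Gv-b)-\hat a_-\cdot h.\tag{3}$$
Combining (2) and (3) gives
$$F(v)-\ell(v)=\sum_j(\hat a_j)_+\big[e_j-\alpha_j(t_j-b_j)\big]+\sum_j(\hat a_j)_-\big[\delta_j(t_j-b_j)+h_j-e_j\big].\tag{4}$$

By *CROWN* we mean the rule $\alpha_j=\mathbf 1\{u_j-b_j>b_j-l_j\}$ of [2]. By *$\alpha$-CROWN* [3] we mean slopes that maximize $\min_{\mathcal C}\underline f$, with the intervals held fixed. Both use the sampled intervals unless stated otherwise.

## 3 The Network Near $x_0$

### 3.1 Small Sets of Neurons Decouple

We generate the weights as follows. Take matrices $V^{(i)}$ with the laws of the $W^{(i)}$, and diagonal matrices $D^{(i)}$ of fair bits, all independent. Put
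$$K^{(1)}=I,\qquad K^{(i+1)}=V^{(i+1)}D^{(i)}K^{(i)},\qquad w=K^{(L+1)\top}\in\mathbb R^m.$$
For $i\le L$, let $S^{(i)}$ be the diagonal sign matrix for which $S^{(i)}K^{(i)}V^{(1)}x_0$ is positive exactly where $D^{(i)}$ is one. (Zero entries, which occur with probability at most $L2^{-m}$, are treated as positive, and we ignore this event.) Set $W^{(i)}=S^{(i)}V^{(i)}S^{(i-1)}$, with $S^{(0)}$ and $S^{(L+1)}$ the identity.

Let $\mathcal F_i$ be generated by the sample and by the matrices $V^{(i')},D^{(i')}$ with $i'\le i$. Given $\mathcal F_{i-1}$ and $V^{(i)}$, the signs $S^{(i)}$ are uniform. Hence $W^{(i)}$ has the required law and is independent of $\mathcal F_{i-1}$. By induction, $\beta^{(i)}=S^{(i)}K^{(i)}V^{(1)}x_0$, so $D$ is indeed the activation pattern at $x_0$.

Stack $K^{(1)},\dots,K^{(L)}$ into a matrix $K$ and put $\Sigma=\varsigma S$. Then
$$G=\tfrac\varepsilon r\,\Sigma KV^{(1)},\qquad g=\tfrac{\varepsilon}{\kappa r}V^{(1)\top}w,\qquad w=\kappa K^{(i)\top}D^{(i)}S^{(i)}a^{(i)}.\tag{5}$$
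Moreover, $\kappa S^{(i)}a^{(i)}$ is $V^{(i+1)\top}$ applied to a vector of norm $1+o(1)$ that depends only on later layers. Therefore
$$a^{(i)}=(1+o(1))\,\xi^{(i)},\tag{6}$$
where the factor is a scalar and $\xi^{(i)}$ is a standard Gaussian vector independent of $\mathcal F_i$.

Call a set of neurons *sparse* if it has $O(mr^{2/3})$ elements, and a vector sparse if its support is. Statements that are uniform over sparse objects hold for each fixed value of the implied constant.

**Lemma 3.1.** *Uniformly over sparse sets $T,T'$, sparse vectors $\theta$, and $\lambda\in\mathbb R$:*

*(a)* $\|J_{T,T'}\|=o(1)$;

*(b)* $\|\lambda w+K^\top\theta\|^2=(1+o(1))(\lambda^2+\|\theta\|^2)$;

*(c)* $\|G^\top\theta\|_1=(1+o(1))\rho\|\theta\|$, *and hence* $\|(Gv)_T\|\le(1+o(1))\rho\|v\|_\infty$ *for all* $v$.

*Proof.* We use a standard consequence of Gaussian concentration and a net argument. Let $V$ have $N$ rows and independent $N(0,1/N)$ entries. Let $y$ and $y'$ range over the unit vectors of $e^{o(N)}$ subspaces of dimension $o(N)$, chosen independently of $V$. Then, uniformly,
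$$\|Vy\|=1+o(1),\qquad\|Vy\|_1=(1+o(1))\sqrt{2N/\pi},\qquad y'\cdot Vy=o(1).$$
There are $e^{o(m)}$ sparse sets. Up to diagonal signs, $J^{(i,i')}$ is $V^{(i)}$ times an independent matrix of norm $O(1)$, which gives (a).

For (b), put $q^{(L+1)}=\lambda$ and $q^{(i)}=\theta^{(i)}+D^{(i)}V^{(i+1)\top}q^{(i+1)}$, so that $q^{(1)}=\lambda w+K^\top\theta$. The vector $q^{(i+1)}$ ranges over $e^{o(m)}$ subspaces of dimension $o(m)$ that are independent of $D^{(i)}V^{(i+1)\top}$. This matrix has $(1+o(1))m/2$ nonzero rows, with entries of variance $2/m$. Thus $\|q^{(i)}\|^2=(1+o(1))(\|\theta^{(i)}\|^2+\|q^{(i+1)}\|^2)$, and (b) follows.

For (c), apply the $\ell_1$ estimate to $V^{(1)\top}$, and use (5), (b) and $m=O(d)$. The last claim follows by duality. ∎

### 3.2 The Sampled Reachable Sets

**Lemma 3.2.** *Fix a layer $i$. On an $\mathcal F_{i-1}$-measurable event of probability $1-o(1)$, the $\beta_j$ of this layer are conditionally independent $N(0,1+o(1))$ variables with a common variance, and for each fixed $q\ge1$,*
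$$\mathbb E\big[(|l_j+1|+|u_j-1|)^q\mid\mathcal F_{i-1},\beta_j\big]\le o(1)\,(1+|\beta_j|)^{2q}.$$

*Proof.* For $0\le s\le n$, let $\phi_s=x_s/\sqrt d$ if $i=1$, and $\phi_s=\kappa z^{(i-1)}(x_s)_+$ otherwise. Put $\varepsilon'=\varepsilon/\sqrt3$ and $\psi_s=(\phi_s-\phi_0)/\varepsilon'$. For a neuron $j$ of layer $i$, put $Z_s=(z_j(x_s)-\beta_j)/\varepsilon'$. Given $\mathcal F_{i-1}$, the vectors $(\beta_j,Z_1,\dots,Z_n)$ of different neurons are independent centred Gaussians. Their covariance is the Gram matrix of $(\phi_0,\psi_1,\dots,\psi_n)$.

We claim that this matrix differs from the identity by $o(1)$, uniformly over its entries. For $i=1$ this follows from Hoeffding's inequality and $\ln n=o(d)$. In the next layer, each entry is an average over $m$ neurons of twice a product of two of the variables
$$(\beta_j)_+,\qquad\big((\beta_j+\varepsilon'Z_s)_+-(\beta_j)_+\big)/\varepsilon'.$$
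The latter is bounded by $|Z_s|$, and since $\varepsilon'\to0$ it is within $o(1)$ of $\chi_jZ_s$ in $L^2$. So the means converge uniformly to the entries of the identity. Bernstein's inequality and $\ln n=o(m)$ complete the induction.

It follows that $Z_s=o(1)\beta_j+Z'_s$, where $Z'$ is independent of $\beta_j$ and its covariance is also entrywise $I+o(1)$. By Sudakov–Fernique and Gaussian concentration, $\max_s(\pm Z_s')/\sqrt{2\ln n}\to1$ in every $L^q$. Since $t_j(x_s)=\varsigma_jZ_s/\sqrt{2\ln n}$, this proves the lemma for $[Y_1,Y_n]$.

For the margin (1), work in the units of $t_j$ and with conditional $L^q$ norms. Applying the last estimate to each half of the sample shows that $Y_2-Y_1$ has norm $o(1)(1+|\beta_j|)$. Each difference $Z_s-Z_{s'}$ has a bounded conditional density, so the smallest spacing of the $Z_s$ is below $y$ with probability $O(n^2y)$. Hence the logarithm of the ratio in (1) has norm $O(\ln n)(1+|\beta_j|)$, and $1/|\iota|$ has norm $O(1+|\beta_j|)$. Now use $1/|e^y-1|\le1+1/|y|$ and Cauchy–Schwarz. ∎

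**Proposition 3.3 (Every interval is wrong).** *Uniformly in $v\in[-1,1]^d$, the vectors $t$ and $Gv$ have norm $O(\rho)=O(\sqrt m)$, and $e$ is sparse. Uniformly in $j$, the extreme values of $t_j$ on $\mathcal C$ are $\pm(1+o(1))\rho$, whereas $|l_j|+|u_j|=o(\rho)$.*

*Proof.* The norm bounds follow from $\|v\|\le\sqrt d$ and the operator norms of the weights. By Lemma 3.2, $O(mr^{2/3})$ neurons have $b_j\le r^{-1/3}$. At most $r^{2/3}\|t\|^2$ neurons have $t_j>r^{-1/3}$. So $e$ is sparse.

Since $\|e\|\le\|t\|$, Lemma 3.1(a) gives $t_j=(Gv)_j+o(\rho)$. By Lemma 3.1(c), row $j$ of $G$ has $\ell_1$ norm $(1+o(1))\rho$. Finally, Lemma 3.2 with $q=8$ gives $\max_j(|l_j|+|u_j|)=O(m^{1/8})$, while $\rho/m^{1/4}\to\infty$. ∎

The vertex at which neuron $j$ leaves its interval depends only on the weights. So the coverage probability $1-2p$ stated in [1, Theorem 3.7] cannot hold as a finite-sample guarantee in all dimensions. De Haan's theorem, on which it rests, concerns the limit $n\to\infty$ for a fixed distribution.

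### 3.3 A Law of Large Numbers Near the Kinks

The linear part of $F$ is minimized at $v^*=-\operatorname{sgn}g$. Put
$$t^*=Gv^*,\qquad\omega_j=1+|a_j|+|t^*_j|+|l_j|+|u_j|.$$
Let $\xi,\zeta$ be standard Gaussians and $\chi$ a fair bit, all independent, and put $\tau_i=\gamma(\chi\xi+\sqrt{i-1}\,\zeta)$. For a function $\varphi(b,a,\tau,l,u)$, define
$$\langle\varphi\rangle=\frac1L\sum_{i=1}^L\int_0^\infty\mathbb E\,\varphi(b,\xi,\tau_i,-1,1)\,db.$$
Write $\omega=1+|a|+|\tau|+|l|+|u|$. Call $\varphi$ *admissible* if, for some constant $C$, it satisfies $|\varphi|\le C\omega^C$, vanishes for $b>C\omega$, and is continuous at almost every point of the measure defining $\langle\cdot\rangle$.

**Lemma 3.4.** *(a) For fixed $C$ and $q$, we have $\sum_{j:\,b_j\le C\omega_j}\omega_j^q=O(k)$.*

*(b) We have $U=(1+o(1))\sqrt{2/\pi}\,Lk$, and every admissible $\varphi$ satisfies*
$$\sum_j\varphi(b_j,a_j,t_j^*,l_j,u_j)=U\langle\varphi\rangle+o(k).$$

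*Proof.* Fix a layer $i$, and let $B=\Sigma^{(i)}K^{(i)}K^{(i)\top}\Sigma^{(i)}$. This matrix is $\mathcal F_i$-measurable and has norm $O(1)$.

*Step 1: the vector $t^*$.* Write $V=V^{(1)}$, $\bar w=w/\|w\|$, and $v^*=cx_0+v_\perp$ with $v_\perp\perp x_0$ and $|c|\le1$. Then
$$Vv^*=cVx_0+(\bar w\cdot Vv_\perp)\bar w+(I-\bar w\bar w^\top)Vv_\perp.$$
Here $\bar w\cdot Vv_\perp=-\|V^\top\bar w\|_1+O(1)=-(1+o(1))\sqrt{2d/\pi}$.

Let $\mathcal G$ be generated by $D$, the matrices $V^{(2)},\dots,V^{(L+1)}$, and the vectors $Vx_0$ and $V^\top\bar w$. It determines $\beta$, $\Sigma$ and $v_\perp$. Given $\mathcal G$, the last term above is a centred Gaussian with covariance at most $I$. Using (5), (6) and $\varsigma D=-D$, we obtain
$$t_j^*=(\gamma+o(1))\,(BD^{(i)}\xi^{(i)})_j+\tfrac\varepsilon r\,(N_j-c|\beta_j|).\tag{7}$$
The $o(1)$ does not depend on $j$, we have $\varepsilon/r\to0$, and given $\mathcal G$ each $N_j$ is a centred Gaussian of variance $O(1)$.

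*Step 2: the matrix $B$.* We claim that, uniformly in $j$,
$$B_{jj}=1+o(1),\qquad\sum_{j'\ne j}\chi_{j'}B_{jj'}^2=i-1+o(1).\tag{8}$$
For $i=1$ we have $B=I$. Assume (8) for layer $i$, and put $M=D^{(i)}K^{(i)}K^{(i)\top}D^{(i)}$. Then $\kappa^2\operatorname{tr}M\to1$ and $\kappa^2\operatorname{tr}M^2\to i$. Up to signs, the entries of the next matrix $B$ are $V_jMV_{j'}^\top$, where the $V_j$ are the rows of $V^{(i+1)}$. By Hanson–Wright, $V_jMV_j^\top\to1$ and $\|MV_j^\top\|^2\to i$, uniformly in $j$. Given $M$ and $V_j$, the off-diagonal entries of row $j$ are independent $N(0,\kappa^2\|MV_j^\top\|^2)$ variables. The independent bits $D^{(i+1)}$ select about $m/2$ of them. Bernstein's inequality gives (8) for layer $i+1$.

*Step 3: moments.* By Lemma 3.2 and Markov's inequality,
$$\sum_j(1+|\beta_j|)^q(1+b_j)^{-2}=O(k)$$
for every $q$. We may replace $1+|\beta_j|$ by $\omega_j$ in this bound. For $l_j$ and $u_j$, use Lemma 3.2. For $a_j$ and the terms of (7), use Markov's inequality conditionally on $\mathcal F_i$ or on $\mathcal G$. Since $b_j\le C\omega_j$ implies $1\le(C+1)^2\omega_j^2(1+b_j)^{-2}$, part (a) follows.

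*Step 4: convergence.* By (a), the neurons with $\omega_j>N$ contribute $O(k)/N$ to an admissible sum. By truncation and approximation from above and below, it suffices to treat a Lipschitz $\varphi$ of compact support. Only the $O(k)$ neurons with $b_j\le C$ then contribute.

By (6), (7) and Lemma 3.2, replacing $(a_j,t_j^*,l_j,u_j)$ with $(\xi^{(i)}_j,\gamma(BD^{(i)}\xi^{(i)})_j,-1,1)$ changes the sum by $o(k)$. Given $\mathcal F_i$, the new sum is an $O(\sqrt k)$-Lipschitz function of $\xi^{(i)}$, so it lies within $O(\sqrt k)$ of its conditional mean. By (8), that mean is
$$\sum_j\mathbb E_{\xi,\zeta}\,\varphi\big(b_j,\xi,\gamma(\chi_j\xi+\sqrt{i-1}\,\zeta),-1,1\big)+o(k).$$
The $\beta_j$ are conditionally independent, with density $(1+o(1))/\sqrt{2\pi}$ on $[-Cr,Cr]$. Since $k\to\infty$, Chebyshev's inequality shows that the last sum is $\sqrt{2/\pi}\,k\int_0^\infty\mathbb E\varphi(b,\xi,\tau_i,-1,1)\,db+o(k)$. Add up the layers. The choice $\varphi=\mathbf 1\{l<b<u\}$ gives the formula for $U$. ∎

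### 3.4 The Cost of Moving Neurons

Define the convex function
$$\Psi(\theta)=\|g+G^\top\theta\|_1-\|g\|_1+\theta\cdot t^*.$$
For every $\theta$ and every $v\in[-1,1]^d$,
$$g\cdot v+\|g\|_1\ge\theta\cdot(t^*-Gv)-\Psi(\theta),\tag{9}$$
with equality at $v=-\operatorname{sgn}(g+G^\top\theta)$.

**Lemma 3.5.** *Uniformly over sparse $\theta$ with $\|\theta\|=O(\sqrt m)$, we have $\Psi(\theta)\le\frac\gamma2\|\theta\|^2+o(\|\theta\|^2+k)$. Uniformly over sparse $\theta$ with $\|\theta\|=O(\sqrt k)$, we have $\Psi(\theta)=\frac\gamma2\|\theta\|^2+o(k)$.*

*Proof.* Use the variable $\theta'=\kappa\Sigma\theta$, whose norm $s$ is $O(1)$. Condition on $K$ and $w$, fix $\theta'$, and put $y=K^\top\theta'$. Lemma 3.1(b) gives $\|w\|=1+o(1)$, $\|y\|=(1+o(1))s$ and $w\cdot y=o(s)$.

By (5), $\Psi(\theta)$ is $\sqrt{\pi/2}\,\rho/\kappa$ times the average of $d$ independent copies of
$$Y=|N+N'|-|N|-N'\operatorname{sgn}N,$$
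where $N$ and $N'$ are the inner products of a standard Gaussian vector with $w$ and $y$. Its mean satisfies
$$\sqrt{\pi/2}\;\mathbb EY=\|w+y\|-\|w\|-\bar w\cdot y=(1+o(1))\big(\sqrt{1+s^2}-1\big).$$
We have $0\le Y\le2|N'|\mathbf 1\{|N|\le|N'|\}$, and $N$ has a bounded density given $N'$. Hence $\mathbb EY^q\le C^qq!\,s^{q+1}$. By Bernstein's inequality, with probability at least $1-2e^{-\lambda}$ the average is within $C(\sqrt{s^3\lambda/d}+s\lambda/d)$ of its mean.

The vectors $\theta'$ under consideration have an $r^2$-net whose log-cardinality is $O(mr^{2/3}\ln(1/r))=o(d\sqrt r)$. A union bound with a suitable $\lambda=o(d\sqrt r)$ makes the deviation $o(s^2+r)$ on the whole net. The average is $O(1)$-Lipschitz in $\theta'$, so the bound extends off the net. Since $\rho/\kappa=(\gamma+o(1))m/2$,
$$\Psi(\theta)=\frac{\gamma m}2\Big(\sqrt{1+2\|\theta\|^2/m}-1\Big)+o(\|\theta\|^2+k).$$
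Both claims follow. ∎

The next two lemmas remove the interaction between layers, first from the network and then from the backward pass.

**Lemma 3.6.** *Suppose that $|t_j^\circ|\le C\omega_j$ for all $j$, and that $v\in[-1,1]^d$ satisfies $\|(Gv-t^\circ)_T\|=o(\sqrt k)$ uniformly over sparse $T$. Then $a\cdot e=a\cdot(t^\circ-b)_++o(k)$ at $v$.*

*Proof.* Let $T_0=\{j:b_j\le(C+1)\omega_j\}$ and $T=T_0\cup\operatorname{supp}e$. By Lemma 3.4(a) and Proposition 3.3, the set $T$ is sparse, $\|a_{T_0}\|=O(\sqrt k)$, and $\|e\|\le\|(t-t^\circ)_T\|+O(\sqrt k)$. By (2) and Lemma 3.1(a), $\|(t-t^\circ)_T\|\le o(\sqrt k)+o(1)\|e\|$. Together these give $\|(t-t^\circ)_T\|=o(\sqrt k)$.

By Cauchy–Schwarz, $T_0$ contributes $o(k)$ to the difference in the statement. For $j\in T\setminus T_0$ we have $(t_j^\circ-b_j)_+=0$ and $t_j-t_j^\circ\ge\omega_j+e_j$. Hence $|a_j|e_j\le(t_j-t_j^\circ)^2$, and these terms also sum to $o(k)$. ∎

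**Lemma 3.7.** *Let $\mathcal U=\{j:u_j>b_j\}$ and $\bar\theta_j=\alpha_j(a_j)_+-\delta_j(a_j)_-$. The vectors $\theta$, $\bar\theta$ and $h$ are supported on the sparse set $\mathcal U$. Uniformly over the slopes,*
$$\|\bar\theta\|+\|h\|+\|b_{\mathcal U}\|+\|t^*_{\mathcal U}\|=O(\sqrt k),\qquad\|\theta-\bar\theta\|\le\|(\hat a-a)_{\mathcal U}\|=o(\sqrt k).$$

*Proof.* The supports are read off from the definitions. On $\mathcal U$ we have $b_j,h_j\le u_j$, so Lemma 3.4(a) gives sparsity, the first bound, and $\|a_{\mathcal U}\|=O(\sqrt k)$. Each $\theta_j$ is a 1-Lipschitz function of $\hat a_j$ that vanishes at zero. By Lemma 3.1(a), $\|(\hat a-a)_{\mathcal U}\|\le o(1)\|\theta\|\le o(1)\|\hat a_{\mathcal U}\|$, and the second bound follows. ∎

## 4 Soundness of the Certificate

Let $f_{\rm lin}=f(x_0)-\varepsilon\|\nabla f(x_0)\|_1$ be the minimum of the linearization. With $c_0=\sqrt{2/\pi}/48$, Lemma 3.4 gives
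$$c_0\,\kappa r\,U=(1+o(1))\Delta.\tag{10}$$

### 4.1 The True Minimum

Each neuron will turn out to solve the scalar problem
$$\Phi_\gamma(a,y)=\min_{\vartheta\in\mathbb R}\Big[a(y-\gamma\vartheta)_++\frac\gamma2\vartheta^2\Big].$$
There is a minimizer with $|\vartheta|\le|a|$, and $\vartheta=0$ is a minimizer when $y+\gamma|a|\le0$. For $A\ge0$, direct calculation gives
$$\Phi_\gamma(-A,y)=-A\Big(y+\frac{\gamma A}2\Big)_+,\qquad\Phi_\gamma(A,y)=\max_{0\le\alpha\le1}\Big[A\alpha y-\frac\gamma2A^2\alpha^2\Big]=A\int_0^1(y-\gamma As)_+\,ds.\tag{11}$$

**Theorem 4.1 (Second-order expansion).** $\;\min_{\mathcal C}f=f_{\rm lin}+\Delta(\gamma^2+o(1))$.

*Proof.* We show that $\min F+\|g\|_1=U\langle\Phi_\gamma(a,\tau-b)\rangle+o(k)$, and then evaluate the bracket.

*Lower bound.* Fix $\gamma'>\gamma$. Given $v$, put
$$T=\operatorname{supp}e\cup\{j:t_j^*>b_j\},\qquad\theta=(t^*-t)_T/\gamma'.$$
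By Proposition 3.3 and Lemma 3.4(a), $\theta$ is sparse, $\|\theta\|=O(\sqrt m)$ and $\|e\|\le\gamma'\|\theta\|+O(\sqrt k)$. Lemma 3.1(a) then gives $\theta\cdot Je=o(\|\theta\|^2+k)$. By (2), (9) and Lemma 3.5, uniformly in $v$,
$$F(v)+\|g\|_1\ge a\cdot e+\Big(\gamma'-\frac\gamma2\Big)\|\theta\|^2-o(\|\theta\|^2+k)\ge a\cdot e+\frac{\gamma'}2\|\theta\|^2-o(k).$$
On $T$ we have $t_j=t_j^*-\gamma'\theta_j$, so the right side is at least $\sum_{j\in T}\Phi_{\gamma'}(a_j,t_j^*-b_j)-o(k)$. For $j\notin T$ the summand is at most zero, so we may extend the sum to all $j$. Apply Lemma 3.4(b), and let $\gamma'\downarrow\gamma$ by dominated convergence.

*Upper bound.* Let $\theta_j$ be a minimizer for $\Phi_\gamma(a_j,t^*_j-b_j)$ of the kind described above. By Lemma 3.4(a), $\theta$ is sparse and $\|\theta\|=O(\sqrt k)$. Take $v=-\operatorname{sgn}(g+G^\top\theta)$, so that $t^*-Gv$ is a subgradient of $\Psi$ at $\theta$. For fixed $\eta>0$, Lemma 3.5 gives, uniformly over sparse unit vectors $y$,
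$$\eta\sqrt k\;y\cdot(t^*-Gv)\le\Psi(\theta+\eta\sqrt k\,y)-\Psi(\theta)=\gamma\eta\sqrt k\;y\cdot\theta+\frac\gamma2\eta^2k+o(k).$$
Since $\eta$ is arbitrary, the hypothesis of Lemma 3.6 holds with $t^\circ=t^*-\gamma\theta$. Equality in (9) gives $g\cdot v+\|g\|_1=\frac\gamma2\|\theta\|^2+o(k)$. By Lemma 3.6,
$$F(v)+\|g\|_1=\sum_j\Phi_\gamma(a_j,t_j^*-b_j)+o(k),$$
and Lemma 3.4(b) applies again.

*The bracket.* Fix $i$ and condition on $\xi$. If $\xi=-A<0$, then $\tau_i+\gamma A/2$ is symmetric, with variance $\gamma^2(i-1+A^2/4)$. By (11), the integral over $b$ has mean
$$-\frac{\gamma^2A}4\Big(i-1+\frac{A^2}4\Big).$$
If $\xi=A>0$, let $s$ be uniform on $[0,1]$. Then $X=\chi-s$ is uniform on $[-1,1]$, and
$$\tau_i-\gamma As=\gamma\big(AX+\sqrt{i-1}\,\zeta\big)\tag{12}$$
is again symmetric. The integral over $b$ has mean
$$\frac{\gamma^2A}4\Big(i-1+\frac{A^2}3\Big).$$
The terms containing $i-1$ cancel. The bracket is therefore $\gamma^2\,\mathbb E|\xi|^3/96=c_0\gamma^2$, and (10) finishes the proof. ∎

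### 4.2 The Sampled Certificate

Let $H(y)=\int_0^1(y-b)_+\,db$. With $X$ uniform on $[-1,1]$ and independent of $\xi$ and $\zeta$, define
$$Q(\gamma)=\gamma^2-\sqrt{2\pi}\,\gamma+6,$$
$$Q_L(\gamma)=Q(\gamma)-\frac{6\sqrt{2\pi}}L\sum_{i=1}^L\mathbb E\big[|\xi|\,H(\gamma M_i)\big],\qquad M_i=\big|\xi X+\sqrt{i-1}\,\zeta\big|.$$

**Theorem 4.2 (Gap of the certificate).** *With sampled intervals,*
$$\min_{\mathcal C}f-\min_{\mathcal C}\underline f=\begin{cases}\Delta\,(Q(\gamma)+o(1))&\text{for CROWN},\\ \Delta\,(Q_L(\gamma)+o(1))&\text{for }\alpha\text{-CROWN}.\end{cases}$$
*Since $Q\ge6-\pi/2>0$, the CROWN certificate is sound w.h.p. for every $\gamma$.*

*Proof.* By (3), $\min\ell+\|g\|_1=\theta\cdot(t^*-b)-\Psi(\theta)-\hat a_-\cdot h$. By Lemmas 3.5 and 3.7, uniformly over the slopes,
$$\min\ell+\|g\|_1=\sum_j\Big[\bar\theta_j(t_j^*-b_j)-\frac\gamma2\bar\theta_j^2-(a_j)_-h_j\Big]+o(k).$$
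Each summand involves only its own slope. It is admissible both for CROWN's slope and after maximizing over the slope, so Lemma 3.4(b) applies. At $(l,u)=(-1,1)$ it vanishes for $b>1$. For $b<1$ we have $\delta=(1-b)/2$ and $h=\delta(1+b)$.

If $\xi=-A<0$, the summand is $-A\delta(\tau_i+1)-\gamma A^2\delta^2/2$ for either method. We have $\mathbb E[\tau_i\mid\xi]=-\gamma A/2$, $\int_0^1\delta\,db=1/4$ and $\int_0^1\delta^2\,db=1/12$. This case contributes
$$\frac12\,\mathbb E\Big[-\frac{|\xi|}4+\frac{\gamma\xi^2}8-\frac{\gamma\xi^2}{24}\Big]=c_0\big(\sqrt{2\pi}\,\gamma-6\big)$$
to the bracket.

If $\xi=A>0$, CROWN has $\alpha=0$ and contributes nothing. For $\alpha$-CROWN, the summand is $\Phi_\gamma(A,\tau_i-b)$ by (11). By (12) and symmetry, its contribution is $\frac1{4L}\sum_i\mathbb E[|\xi|H(\gamma M_i)]$.

Since $1/(4c_0)=6\sqrt{2\pi}$, the result follows from (10) and Theorem 4.1. ∎

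**Corollary 4.3 (Optimized slopes).** *Let $\lambda=\lim m\ln n/d\in(0,\infty]$.*

*(a) If $\lambda\ge6L/\pi$, then w.h.p. the certificate is sound for all slopes simultaneously.*

*(b) If $0.03\le\lambda\le\max(0.97,L/5)$, then w.h.p. the $\alpha$-CROWN certificate is unsound.*

*(c) There is $\lambda_L>0$ such that the conclusion of (a) also holds for $\lambda<\lambda_L$.*

*Proof.* We have $\gamma^2=6/(\pi\lambda)$.

(a) Use $H(y)\le y^2/2$ and $\mathbb E[|\xi|M_i^2]=\sqrt{2/\pi}\,(i-\frac13)$. This gives $Q_L\ge6-\sqrt{2\pi}\gamma-3L\gamma^2$, which is positive for $\gamma^2\le1/L$.

(b) Use $H(y)\ge y-\frac12$. By Jensen's inequality, $\mathbb E[M_i\mid\xi]\ge|\xi|/2$, so
$$Q_L\le\gamma^2-4\sqrt{2\pi}\,\gamma+12.$$
This is negative on $[1.4,8]$, which covers $0.03\le\lambda\le0.97$.

Now let $L\ge5$. Jensen's inequality also gives $\mathbb E[M_i\mid\xi]\ge\sqrt{2(i-1)/\pi}$, and $\frac1L\sum_i\sqrt{i-1}\ge\frac12\sqrt{L-1}$. Hence
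$$Q_L\le\gamma^2-\sqrt{2\pi}\Big(1+\frac6\pi\sqrt{L-1}\Big)\gamma+12\le\gamma^2-4.78\sqrt L\,\gamma+12.$$
The last quadratic is negative at $\gamma=\sqrt{30/(\pi L)}$ and at $\gamma=8$, and hence between them.

(c) Since $H(y)\le y$, we have $Q_L(\gamma)/\gamma^2\to1$ as $\gamma\to\infty$. ∎

**Corollary 4.4 (Comparison with correct intervals).** *Let $\varepsilon\asymp d^{-1/2}$. W.h.p., sampled CROWN is sound with gap $\Theta(\sqrt m\ln n/d)=o(1)$. In contrast, any intervals containing the true ranges, with any slopes, give a gap $\Omega(\sqrt m)$.*

*Proof.* The first claim is Theorem 4.2. With correct intervals, every term of (4) is nonnegative. Take $v=0$ and keep only the last layer, where $\hat a=a$.

By Proposition 3.3, each interval contains $[-\rho/2,\rho/2]$. If $b_j\le\rho/4$, the upper line is at least $0$ at $-\rho/2$ and at least $\rho/4$ at $\rho/2$, so it is at least $\rho/8$ at $0$. Since $r\rho\asymp1$, a constant fraction of the layer satisfies $b_j\le\rho/4$. By (6), the sum of $(a_j)_-$ over these neurons is $\Omega(m)$. Thus
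$$f(x_0)-\underline f(x_0)=\Omega(\kappa r\rho m)=\Omega(\sqrt m).$$
The operator norms of the weights give $f(x_0)-\min_{\mathcal C}f=O(\varepsilon\sqrt d)=O(1)$. ∎

## 5 Validity of the Affine Bound

To refute the certificate, an input must nearly minimize the linear part of $f$. To refute the affine bound, it may spend its whole budget on a few neurons. This leads to a different threshold. Define
$$\Gamma(\mu)=\mathbb E\Big[\frac y2-\frac{y^2}6-y^2(y-1)_+\Big],\quad y=\mu|\xi|,\qquad\Gamma_*=\max_{\mu>0}\Gamma(\mu),\qquad c_*=\frac3{\pi\Gamma_*}.$$
The function $\Gamma$ is differentiable, with $\Gamma(0)=0$, $\Gamma'(0)>0$ and $\Gamma(\mu)\to-\infty$. Its maximum is therefore positive and attained at some $\mu_*>0$. Numerically, $\mu_*\approx0.50$, $\Gamma_*\approx0.1422$ and $c_*\approx6.72$.

**Theorem 5.1 (Sharp threshold).** *Let $\underline f$ be the CROWN bound with sampled intervals, and suppose that $U\ln n/d$ converges in probability to $c\in[0,\infty]$. If $c>c_*$, then w.h.p. $\underline f<f$ on all of $\mathcal C$. If $c<c_*$, then w.h.p. $\underline f(x)>f(x)$ for some $x\in\mathcal C$.*

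*Proof.* Note that $U\Gamma_*/\rho^2\to c/c_*$. Define the slack of neuron $j$ at displacement $t$ by
$$R_j(t)=a_j(t-b_j)_+-\bar\theta_j(t-b_j)+(a_j)_-h_j,$$
and write $R$ for the same expression as a function of $(b,a,l,u)$.

*The scalar problem.* Take $(l,u)=(-1,1)$ and consider $\min_t[4\mu R(t)+t^2]$. If $a\ge0$, then $R(t)=a(t-b)_+$, and the minimum is $0$, attained at $t=0$. If $a=-A<0$, put $y=\mu A$ and $\delta=(1-b)/2$. Then
$$R(t)=\begin{cases}A\min\{\delta(1+t),\,(1-\delta)(1-t)\},&b<1,\\ A\min\{0,\,b-t\},&b>1.\end{cases}$$
For $b<1$ the minimum is $4yq-4y^2q^2$, with $q=\delta$ if $y\le1$ and $q=1-\delta$ otherwise. For $b>1$ it is $-4y(y-b)_+$. The integral over $b$ equals $y-y^2/3-2y^2(y-1)_+$. Since $\xi<0$ with probability $1/2$,
$$\big\langle\min_t[4\mu R(t)+t^2]\big\rangle=\Gamma(\mu).\tag{13}$$
The function in the bracket is admissible, since it vanishes for $b>\max(u,\mu|a|)$.

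Let $t^\sharp(a,b)$ be the minimizer for $\mu=\mu_*$ and $(l,u)=(-1,1)$. It is continuous almost everywhere and satisfies $|t^\sharp|\le2\mu_*|a|$. It vanishes if $a\ge0$ or $b>\max(1,\mu_*|a|)$. The affine function $\mu\mapsto\langle4\mu R(t^\sharp)+(t^\sharp)^2\rangle$ lies above $\Gamma$ and touches it at $\mu_*$, where $\Gamma'=0$. Therefore
$$\langle R(t^\sharp)\rangle=0,\qquad\langle(t^\sharp)^2\rangle=\Gamma_*.\tag{14}$$

*Case 1: $c>c_*$.* Here $\rho=O(\sqrt k)$. Given $v$, let $T=\mathcal U\cup\operatorname{supp}e$. We have $\|e\|\le\|t_T\|$, so (2) and Lemma 3.1(a),(c) give
$$\|t_T\|\le(1+o(1))\rho,\qquad\|(t-Gv)_T\|=o(\sqrt k).$$
By (2), (3) and Lemma 3.7, $F(v)-\ell(v)=\sum_{j\in T}R_j(t_j)+o(k)$. For $j\notin T$ we have $R_j(0)=0$, so the minimum in the scalar problem is at most zero. Hence, uniformly in $v$,
$$4\mu_*\big(F(v)-\ell(v)\big)\ge\sum_j\min_t\big[4\mu_*R_j(t)+t^2\big]-\rho^2-o(k)=U\Gamma_*-\rho^2-o(k).$$
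The equality uses (13) and Lemma 3.4(b). The right side is positive w.h.p.

*Case 2: $c<c_*$.* Fix $\lambda>1$ with $\lambda^2c<c_*$, and put $t_j^\circ=\lambda t^\sharp(a_j,b_j)$. By Lemma 3.4 and (14), $t^\circ$ is sparse and $\|t^\circ\|^2=\lambda^2U\Gamma_*+o(k)$, which is below $\rho^2$ w.h.p. Thus
$$v=\frac{\|t^\circ\|}\rho\operatorname{sgn}(G^\top t^\circ)$$
lies in the cube.

Lemma 3.1(c) gives $t^\circ\cdot Gv=(1+o(1))\|t^\circ\|^2$, and $\|(Gv)_T\|\le(1+o(1))\|t^\circ\|$ for all sparse $T$. Enlarging $T$ to contain the support of $t^\circ$ and expanding the square, we get $\|(Gv-t^\circ)_T\|=o(\sqrt k)$. By (3) and Lemmas 3.6, 3.7 and 3.4(b),
$$F(v)-\ell(v)=\sum_jR_j(t_j^\circ)+o(k)=U\langle R(\lambda t^\sharp)\rangle+o(k).$$
The function $s\mapsto\langle R(st^\sharp)\rangle$ is concave, because $R$ is concave when $a<0$ and $t^\sharp=0$ otherwise. It equals $\mathbb E|\xi|/8>0$ at $s=0$, and it vanishes at $s=1$ by (14). It is therefore negative at $s=\lambda$. ∎

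### Example

Take $d=\lceil m\ln m\rceil$, $\varepsilon=d^{-1/2}$ and $n=\lceil m^\lambda\rceil$ for a fixed $\lambda>0$. Every sampled interval is wrong, typically by a factor of order $\sqrt m$. Since $U\asymp\sqrt m$, we have $U\ln n/d\to0$, and CROWN's affine bound is invalid. Its minimum is nevertheless a true lower bound on $f$, with error of order $m^{-1/2}$. On the same networks and regions, $\alpha$-CROWN is sound for small $\lambda$, unsound with $\sqrt m$ samples, and sound with $m^{2L}$ samples.

## 6 Assumptions and Limitations

Our theorems concern untrained Gaussian networks with equal widths, fixed depth and no hidden biases. The probability is over the weights as well as the sample. They give no guarantee for a particular trained network. They are asymptotic, with no explicit rates, and we report no experiments.

We analyze one bounding pass, without the attacks and the branching that [1] adds to it. We require $r\to0$, so that a vanishing fraction of the neurons is seen to be unstable. The parameter $p$ in (1) is fixed. Letting it shrink with the number of neurons, as in the union bound of [1], can produce much wider intervals and is not covered.

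Finally, the error in Corollary 4.3(b) has order $\Delta$. It leads to false certificates only on instances whose true minimum is within $O(\Delta)$ of zero.

## 7 Conclusion

On Gaussian ReLU networks, sampled linear relaxations can be sound even though none of their reachable sets is correct. With CROWN's slopes, the certificate lies below the true minimum throughout our regime, and at the scale of the robust radius it is far tighter than any LiRPA certificate built on correct intervals. Optimizing the slopes consumes the slack responsible for this, and the last transition to soundness then occurs at $\ln n$ of order $Ld/m$. CROWN's affine bound holds on the whole region once $U\ln n$ exceeds $c_*d$. Whether trained networks show the same thresholds remains open.
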